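# Projection-based Robbins–Monro Procedures in a Hilbert Space with Pointwise Mixingale Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the zero $\theta_o$ of a mapping of an infinite-dimensional Hilbert space from measurements whose errors depend on the point of measurement $\theta$. The errors are only required to be mixingales at each fixed $\theta$. We give a finite-dimensional Robbins–Monro procedure that converges almost surely with no continuity of the errors, no uniform law of large numbers, and no prior bound on $\theta_o$. For $L_2$-mixingales of any polynomial size, its rate on Sobolev balls is minimax up to logarithmic factors. We also determine the exact range of the truncated procedure of Chen and White (2002). With Lipschitz errors it is consistent for all such problems if and only if the dimension at time $n$ is $o(\log n)$.

## I. INTRODUCTION

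Suppose that a mapping $M$ of a Hilbert space $H$ into itself can be observed at time $n$ only through
$$M_n(Z_n,\theta)=M(\theta)+U_n(\theta),$$
where $\{Z_n\}$ is a data process. The method of Robbins and Monro (1951) (RM) seeks a zero $\theta_o$ of $M$ by the recursion $\hat\theta_{n+1}=\hat\theta_n+a_nM_n(Z_n,\hat\theta_n)$. In nonparametric estimation and in models of adaptive learning, $H$ is infinite-dimensional, the data are serially dependent, and the errors $U_n$ vary with $\theta$.

Chen and White (2002), henceforth CW, treat these three features together. Building on Nixdorf (1984), Goldstein (1988) and Yin and Zhu (1990), they run a truncated recursion in subspaces of growing dimension $k(n)$. Their Theorems 2.8 and 2.11 give almost-sure convergence if the errors average out along the iterates. For $\theta$-dependent errors, their Corollaries 2.10 and 2.13 obtain this from a prior bound on $\theta_o$, linear growth of $M$, Lipschitz errors, and a law of large numbers that is uniform over balls of $H$. A mixingale condition, however, concerns one $\theta$ at a time. Balls of $H$ are not compact, and such a condition does not supply the uniform law.

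The later infinite-dimensional results known to us restrict the dependence more strongly. Simpson and Watkins (2015) use expanding truncations with martingale difference errors. Karandikar and Rao (2024) work in Banach spaces with independent or martingale-type noise. Roy and Saminger-Platz (2025) study gradient descent driven by a $\phi$- or $\beta$-mixing Markov chain. Zhang and Simon (2022) and Chen, Hong, Luo and Zhang (2026) obtain rates for recursions of growing dimension in regression with independent observations.

This paper works with the pointwise mixingale condition itself. Section II introduces a perturbed RM procedure and proves that it converges almost surely without any of the four requirements just listed. For $L_2$-mixingales of size $-1/2$, the dimension may be as large as $n$, up to a logarithmic factor. Section III gives its rate and a lower bound, valid for all estimators, that matches it up to logarithms. Section IV shows that a change of procedure is needed: the CW procedure converges when $k(n)=o(\log n)$, and for every other sieve it fails on some stationary problem with Lipschitz errors. Section V summarizes, and the proofs are collected in a Mathematical Appendix.

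Adding noise to keep adaptively chosen query points nearly independent of the data is an idea from adaptive data analysis; see Dwork et al. (2015) and Russo and Zou (2016). Closest to our use is Bassily and Freund (2016), who allow dependent samples and ask only that each fixed query concentrate. Pensia, Jog and Loh (2018) apply related ideas to noisy iterative algorithms. Our stability argument follows the expanding truncation method of Chen and Zhu (1986) and Yin and Zhu (1990). Freezing the parameter over short intervals follows Metivier and Priouret (1984) and CW.

## II. ALMOST-SURE CONVERGENCE

Let $G$ and $H$ be real separable Hilbert spaces, and let $\{e_j:j\ge1\}$ be an orthonormal basis of $H$. Write $H_k$ for the span of $e_1,\dots,e_k$ and $P_k$ for the orthogonal projection onto it. A *sieve* is a nondecreasing sequence of positive integers $k(n)\to\infty$.

The data $Z_n$ take values in $G$ and, as in CW, are not affected by the procedure. The maps $M_n:G\times H\to H$ are Borel, and $U_n(\theta)\equiv M_n(Z_n,\theta)-M(\theta)$. We write $\|X\|_p=(E\|X\|^p)^{1/p}$.

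**ASSUMPTION A.1:** $M$ is Borel and bounded on bounded sets, and $M(\theta_o)=0$.

**ASSUMPTION A.2:** There is a Fréchet differentiable $V:H\to[0,\infty)$, with $V'$ bounded and uniformly continuous on bounded sets, such that:

(1) $V(\theta_o)=0$, and $V(\theta)\to\infty$ as $\|\theta\|\to\infty$;

(2) for all $R,\eta>0$,
$$\limsup_{k\to\infty}\ \sup\{(V'(\theta),P_kM(\theta)):\theta\in H_k,\ \|\theta\|\le R,\ \|\theta-\theta_o\|\ge\eta\}<0 .$$

Condition (2) follows from CW's A.3P(2), read uniformly in $n$ as in their proof. It imposes no rate on $\|\theta_o-P_k\theta_o\|$. For $\theta\in H_k$,
$$(\theta-\theta_o,P_kM(\theta))=(\theta-\theta_o,M(\theta))+(\theta_o-P_k\theta_o,M(\theta)).\tag{2.1}$$
Hence, when $V=\|\theta-\theta_o\|^2$, the unprojected drift condition implies (2) for every basis.

**ASSUMPTION A.3:** There are $p\in(1,2]$, $\lambda>0$, a filtration $\{\mathcal A^n:n\in\mathbb Z\}$ and constants $C_R$ such that, for all $R$, $n\ge1$, $m\ge0$ and $\|\theta\|\le R$,
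$$\|E[U_n(\theta)\mid\mathcal A^{n-m}]\|_p\le \frac{C_R}{(1+m)^{\lambda}},\qquad \|U_n(\theta)-E[U_n(\theta)\mid\mathcal A^{n+m}]\|_p\le \frac{C_R}{(1+m)^{\lambda}}.$$

Put $\kappa\equiv\min(\lambda,1-1/p)$. An $L_2$-mixingale of size $-1/2$ with bounded constants has $\kappa=1/2$. The errors may be discontinuous in $\theta$, as they are for quantile moment conditions.

**LEMMA 2.1:** Let A.3 hold, let $I$ consist of $\nu$ consecutive positive integers, and let the $Q_j$ be nonrandom linear operators of norm at most one. Then for $\|\theta\|\le R$,
$$\Big\|\nu^{-1}\sum_{j\in I}Q_jU_j(\theta)\Big\|_p\le C\,C_R\,\nu^{-\kappa}\log(2\nu),$$
where $C$ depends only on $p$.

We now define the *perturbed RM procedure with projection* (PRMP). Choose a sieve, batch sizes $b_i$ and noise levels $\sigma_i>0$. Epoch $i=1,2,\dots$ consists of the next $i^2b_i$ observations, cut into consecutive batches $I_{i,l}$, $0\le l<i^2$, of length $b_i$. It ends at time $N_i=\sum_{j\le i}j^2b_j$ and uses the dimension $k_i=k(N_i)$. Starting from $x_{i,0}=0$, compute
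$$x_{i,l+1}=x_{i,l}+i^{-1/2}\Big[P_{k_i}\,b_i^{-1}\sum_{n\in I_{i,l}}M_n(Z_n,x_{i,l})+\sigma_i\,\xi_{i,l}\Big].$$
The $\xi_{i,l}$ are standard Gaussian vectors in $H_{k_i}$, independent of one another and of the data. The estimate is
$$\bar\theta_n\equiv x_{i,i^2}\quad\text{for }N_i\le n<N_{i+1}.$$
Each observation is used once, storage is proportional to the current dimension, and there is no truncation.

The errors enter the next theorem only through
$$\varepsilon_i(R)\equiv\max_l\ \sup_{\theta\in H_{k_i},\,\|\theta\|\le R}E\Big\|b_i^{-1}\sum_{n\in I_{i,l}}U_n(\theta)\Big\|,$$
in which the supremum is *outside* the expectation.

**THEOREM 2.2:** Let A.1 and A.2 hold. Suppose that
$$\rho_i\equiv\sigma_i(\sqrt{k_i}+\sqrt i\,)\to0,\qquad \sum_i i^2\varepsilon_i(R)/\sigma_i<\infty\quad\text{for every }R.$$
Then the PRMP satisfies $\|\bar\theta_n-\theta_o\|\to0$ a.s.

**COROLLARY 2.3:** Let A.1–A.3 hold and take $b_i=2^i$. Then $\|\bar\theta_n-\theta_o\|\to0$ a.s. in each of the following cases:

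(i) $k(n)=o\big(n^{2\kappa}(\log n)^{-11}\big)$ and $\sigma_i=i^{9/2}2^{-\kappa i}$;

(ii) $k(n)=n^{o(1)}$ and $\sigma_i=1/(i\sqrt{k_i})$.

Case (ii) requires no knowledge of $p$ or $\lambda$.

The perturbation is small in norm, yet in any one direction it is much larger than the error of a batch mean. The path of an epoch is therefore close in total variation to a path that is independent of the data. Along such a path, pointwise bounds on the errors suffice.

## III. RATES OF CONVERGENCE

For a rate we need a local condition on $M$.

**ASSUMPTION B.1:** There are $\mu,L>0$ and $r_0\in(0,\infty]$ such that, for $\|\theta-\theta_o\|\le r_0$,
$$(\theta-\theta_o,M(\theta))\le-\mu\|\theta-\theta_o\|^2,\qquad \|M(\theta)\|\le L\|\theta-\theta_o\|.$$

For $s>0$, let $\Theta_s\equiv\{\theta:\sum_jj^{2s}(\theta,e_j)^2\le1\}$.

**THEOREM 3.1:** Under B.1 and the conditions of Corollary 2.3(i), almost surely, for $N_i\le n<N_{i+1}$,
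$$\|\bar\theta_n-\theta_o\|=O\big((\log n)^6\,k_i^{1/2}n^{-\kappa}+\|\theta_o-P_{k_i}\theta_o\|\big).$$
In particular, if $\theta_o\in\Theta_s$ and $k(n)=\lceil n^{2\kappa/(2s+1)}\rceil$, then
$$\|\bar\theta_n-\theta_o\|=O\big(n^{-2\kappa s/(2s+1)}(\log n)^6\big)\quad a.s.$$

Let $\mathcal P(s,\lambda)$ be the class of problems with $\theta_o\in\Theta_s$ that satisfy A.1, A.3 with $p=2$ and $C_R\equiv2$, and B.1 with $\mu=1/2$, $L=3/2$, $r_0=\infty$. For this class the exponent cannot be improved.

**THEOREM 3.2:** Let $s,\lambda>0$, $\kappa=\min(\lambda,1/2)$ and $r_n=n^{-2\kappa s/(2s+1)}$. There are constants $c,C>0$ with the following properties.

(i) The PRMP of Theorem 3.1, with $k(n)=\lceil n^{2\kappa/(2s+1)}\rceil$, satisfies
$$\sup_{\mathcal P(s,\lambda)}P\big(\|\bar\theta_n-\theta_o\|>Cr_n(\log n)^6\big)\to0 .$$

(ii) For every large $n$ there are maps $M_1,\dots,M_n$ such that any estimator $\tilde\theta$ based on $Z_1,\dots,Z_n$, randomized or not, satisfies
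$$P\big(\|\tilde\theta-\theta_o\|\ge c\,r_n(\log n)^{-1/2}\big)\ge1/3$$
for some problem in $\mathcal P(s,\lambda)$ with these measurement maps.

For $\lambda\ge1/2$ the rate is $n^{-s/(2s+1)}$, although the errors have bounded second moments in the norm of $H$. The loss against $n^{-1/2}$ comes from the combination of serial dependence and $\theta$-dependence. It persists however large $\lambda$ is.

## IV. THE TRUNCATED PROCEDURE

We turn to CW's truncated RM procedure with projection (TRMP). Take $\hat\theta_1\in H_{k(1)}$, radii $0<B_1<B_2<\cdots$, and reset points $\theta^*_n\in H_{k(n)}$ with $\|\theta_n^*\|\le B<\infty$. Put $T(1)=1$. At step $n$, form the candidate
$$\hat\theta_n+a_nP_{k(n+1)}M_n(Z_n,\hat\theta_n).$$
If its norm is at most $B_{T(n)}$, it becomes $\hat\theta_{n+1}$, and $T(n+1)=T(n)$. Otherwise a truncation occurs: $\hat\theta_{n+1}=\theta^*_{n+1}$ and $T(n+1)=T(n)+1$.

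Let $m(n,\tau)\equiv\max\{m\ge n:\sum_{n\le j<m}a_j\le\tau\}$.

**ASSUMPTION C.1:** $a_n$ is positive and nonincreasing, $a_n\to0$, $\sum a_n=\infty$, and $a_n\le a_{n+1}(1+b_0a_n)$ for some $b_0>0$.

**ASSUMPTION C.2:** For each $R$ there are random variables $h_n$ that bound both the norm and the Lipschitz constant of $U_n$ on $\{\|\theta\|\le R\}$, and
$$h(\tau)\equiv\limsup_{n\to\infty}\sum_{n\le j<m(n,\tau)}a_jh_j\to0\quad\text{as }\tau\to0,\quad a.s.$$

These are implied by CW's A.2 and A.7(2)–(3).

**THEOREM 4.1:** Let A.1–A.3, C.1 and C.2 hold. Suppose that $B_j\to\infty$ and that $\sum a_n^{1+\delta}<\infty$ for some $\delta\in(0,p\kappa)$. If $k(n)=o(\log n)$, then almost surely the TRMP is truncated only finitely often and $\|\hat\theta_n-\theta_o\|\to0$.

The step size conditions always hold for $a_n=1/n$. No prior bound on $\theta_o$ and no growth rate for $M$ is used. The restriction on the sieve cannot be relaxed.

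**THEOREM 4.2:** Let C.1 hold, let $\lambda>0$, and suppose $\limsup k(n)/\log n>0$. Take $M(\theta)=-\theta$. There are a strictly stationary process $\{Z_n\}$ and errors $U_n(\theta)=U(Z_n,\theta)$ such that:

(i) $\|U_n(0)\|\le1$, and $U_n$ is Lipschitz on $H$ with a nonrandom constant;

(ii) the errors are adapted and satisfy A.3 with $p=2$ and the given $\lambda$;

(iii) for every choice of initial value, radii and reset points, almost surely the TRMP is truncated infinitely often and does not converge to $\theta_o=0$. Without truncation, the iterates are almost surely unbounded.

Since $\hat\theta_n\in H_{k(n)}$, its worst error over $\Theta_s$ is at least $(k(n)+1)^{-s}$. A sieve for which the TRMP is always consistent therefore gives at best a logarithmic rate, while the PRMP attains the polynomial rate of Theorem 3.1.

**REMARK 4.3:** The example also defeats the unprojected procedure, if the initial value and reset points lie in $\bigcup_kH_k$. For $\lambda>1/2$ and $a_n=1/n$, it meets all the conditions that CW's Corollary 2.7 places on $M$ and on the errors. That corollary also asks for bounded radii with $B_{n+1}\ge B_n(1+ca_n)$, which is impossible when $\sum a_n=\infty$. The example shows that no other choice of radii repairs it. The step of its proof that fails is the passage from a pointwise to a uniform law of large numbers.

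## V. SUMMARY

The almost-sure theory of CW for $\theta$-dependent errors has been extended in three ways.

(1) A pointwise mixingale condition is the only assumption on the errors needed for a consistent finite-dimensional procedure.

(2) For $L_2$-mixingales, that procedure has the minimax rate on Sobolev balls up to logarithmic factors.

(3) For the original truncated procedure with Lipschitz errors, $k(n)=o(\log n)$ is necessary and sufficient for consistency on all problems.

Some questions remain open. The logarithmic factors in Theorem 3.2 do not match. The lower bound uses discontinuous errors, so a faster rate may be possible for Lipschitz errors. We have not treated limit distributions or feedback from the estimates to the data.

## VI. MATHEMATICAL APPENDIX

The letters $c$ and $C$ denote positive constants that may change between occurrences.

**PROOF OF LEMMA 2.1:** We use a dyadic form of McLeish's (1975) decomposition. Martingale differences $d_j$ in a Hilbert space satisfy $E\|\sum d_j\|^p\le C_p\sum E\|d_j\|^p$ for $1<p\le2$ (see Pisier, 1975).

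The variables $X_j=Q_jU_j(\theta)$ satisfy the bounds in A.3. Put $X_j^{(l)}=E[X_j\mid\mathcal A^{j+l}]$ and choose $r$ with $2^r\le\nu<2^{r+1}$. Both $X_j^{(-2^r)}$ and $X_j-X_j^{(2^r)}$ have $L_p$-norm at most $2C_R\nu^{-\kappa}$.

The rest of $X_j$ is the sum of the differences $D_j=X_j^{(l')}-X_j^{(l)}$ over the $2(r+1)$ pairs of neighbors $l<l'$ in $\{0,\pm1,\pm2,\pm4,\dots,\pm2^r\}$. Fix such a pair and let $g=l'-l$. Since $1+\min(|l|,|l'|)\ge g$, we have $\|D_j\|_p\le2C_Rg^{-\lambda}$. Along each residue class modulo $g$, the $D_j$ form a martingale difference sequence with at most $2\nu/g$ terms. Hence
$$\Big\|\nu^{-1}\sum_{j\in I}D_j\Big\|_p\le CC_R(g/\nu)^{1-1/p}g^{-\lambda}\le CC_R\nu^{-\kappa}.$$
Summing over the pairs gives the result. ∎

The following deterministic lemma serves both procedures.

**LEMMA A.1:** Let Assumptions A.1 and A.2 hold. Given $R,\eta>0$, there are positive constants $C,c,\epsilon_0,\tau_0,k_*$ with the following property. Let $0<\tau\le\tau_0$, $\|x_0\|\le R$, and
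$$x_{j+1}=x_j+\gamma_j[P_{q_j}M(x_j)+u_j],\qquad 0\le j<m,$$
where $q_j\ge k_*$, $x_j\in H_{q_j}$, $\gamma_j>0$ and $\sum\gamma_j\le\tau$. Suppose that all partial sums of $\sum\gamma_ju_j$ have norm at most $\epsilon_0\tau$. Then:

(i) $\|x_j\|\le R+1$ and $|V(x_j)-V(x_0)|\le C\tau$ for $j\le m$;

(ii) if also $\sum\gamma_j\ge\tau/2$ and $\|x_0-\theta_o\|\ge\eta$, then $V(x_m)\le V(x_0)-c\tau$.

Moreover, (iii) $V(\theta)\to0$ implies $\theta\to\theta_o$.

**PROOF:** On the ball of radius $R+1$, let $C_1=1+\sup\|M\|$ and $K=\sup\|V'\|$, and let $\omega$ be the modulus of continuity of $V'$. Choose $k_*$ and $c$ so that $(V'(\theta),P_kM(\theta))\le-4c$ whenever $k\ge k_*$, $\theta\in H_k$, $\|\theta\|\le R+1$ and $\|\theta-\theta_o\|\ge\eta/2$. Then choose $\epsilon_0\le1$ and $\tau_0$ so that
$$K\epsilon_0\le c/2,\qquad C_1\tau_0\le\min(1,\eta/2),\qquad 2C_1\omega(C_1\tau_0)\le c/2 .$$

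By induction $\|x_j-x_0\|\le C_1\tau$, which gives (i). For (ii), expand $V$ at $x_0$ and replace $V'(x_0)$ by $V'(x_j)$ in the drift terms:
$$V(x_m)-V(x_0)\le\sum_j\gamma_j(V'(x_j),P_{q_j}M(x_j))+2C_1\tau\,\omega(C_1\tau)+K\epsilon_0\tau\le-2c\tau+c\tau .$$

For (iii), let $\|\theta\|\le R$ and $\|\theta-\theta_o\|>\eta$. Apply (ii) to one step of size $\tau_0$ from $P_k\theta$, with $u_0=0$ and $k$ large. Since $V\ge0$, we get $V(P_k\theta)\ge c\tau_0$, and so $V(\theta)\ge c\tau_0$. Large $\|\theta\|$ is covered by Assumption A.2(1). ∎

Next fix an epoch $i$ and drop it from the subscripts. Write $J=i^2$, $\gamma=i^{-1/2}$ and $x=(x_0,\dots,x_J)$. Define the *error-free path* $y$ by
$$y_0=0,\qquad y_{l+1}=y_l+\gamma[P_kM(y_l)+\sigma\xi_l].$$

**LEMMA A.2:** If $S$ is a Borel set of paths that stay in the ball of radius $R$, then
$$P(x\notin S)\le P(y\notin S)+i^2\varepsilon_i(R)/\sigma_i .$$

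**PROOF:** Let $\bar U_l(\theta)$ be the mean error of batch $l$. Given the data $Z$, the path $x$ is a Markov chain in $H_k$ with Gaussian transition densities $f_l$. Let $f^\circ$ be the transition density of $y$. From a state $\theta$, both transitions have covariance $\gamma^2\sigma^2I$, and their means differ by $\gamma P_k\bar U_l(\theta)$. With $\Phi$ the standard normal distribution function,
$$\int(f^\circ-f_l)_+(\theta,\theta')\,d\theta'=2\Phi\Big(\frac{\|P_k\bar U_l(\theta)\|}{2\sigma}\Big)-1\le\frac{\|\bar U_l(\theta)\|}{\sigma}.$$

Put $d_l=(1-f_l/f^\circ)_+\in[0,1]$. Along any path,
$$\prod_lf_l\ge\prod_lf^\circ\cdot\prod_l(1-d_l)\ge\prod_lf^\circ\cdot\Big(1-\sum_ld_l\Big).$$
Integrating over $S$ gives
$$P(x\in S\mid Z)\ge P(y\in S)-\sigma^{-1}\sum_{l<J}\int_{\|\theta\|\le R}\|\bar U_l(\theta)\|\,P(y_l\in d\theta).$$
The law of $y_l$ does not involve the data. Take expectations and use Fubini's theorem. ∎

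**PROOF OF THEOREM 2.2:** Choose $R$ so that $V(\theta)\le V(0)+2$ implies $\|\theta\|\le R$. Let $\epsilon\in(0,1)$, and choose $\eta$ so that $V\le\epsilon$ within distance $\eta$ of $\theta_o$.

Let $E_i$ be the event that $\sigma_i\|\xi_{i,l}\|\le\rho_i$ for all $l<i^2$. Gaussian concentration gives $P(E_i^c)\le i^2e^{-i/2}$.

Let $i$ be large. On $E_i$, Lemma A.1 applies with $\tau=\gamma$ to each single step of $y$ that starts in the ball of radius $R$, and $C\gamma\le\epsilon$. For such a step,
$$V(y_{l+1})\le\max\{V(y_l)-c\gamma,\ 2\epsilon\}.$$
By induction $V(y_l)\le V(0)+2$, so $y$ stays in the ball. Since $\gamma J\to\infty$, also $V(y_l)\le2\epsilon$ for all $l\ge J/2$.

Let $S$ be the set of paths with these two properties. Lemma A.2 gives
$$P(x\notin S)\le i^2e^{-i/2}+i^2\varepsilon_i(R)/\sigma_i,\tag{a.1}$$
which is summable in $i$. By the Borel–Cantelli lemma, $\limsup_iV(x_{i,i^2})\le2\epsilon$ a.s. Let $\epsilon\to0$ along a sequence and use Lemma A.1(iii). ∎

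**PROOF OF COROLLARY 2.3:** Lemma 2.1 gives $\varepsilon_i(R)\le Ci2^{-\kappa i}$. Also $N_i\asymp i^22^i$ and $\kappa\le1/2$, so $2^{-\kappa i}\le CiN_i^{-\kappa}$.

In case (i), $i^2\varepsilon_i(R)/\sigma_i\le Ci^{-3/2}$. Further, $\sigma_i\sqrt i\to0$ and $\sigma_i\sqrt{k_i}\le Ci^{11/2}N_i^{-\kappa}\sqrt{k(N_i)}\to0$.

In case (ii), $\rho_i\le2i^{-1/2}$ and $i^2\varepsilon_i(R)/\sigma_i\le2^{-\kappa i+o(i)}$. Theorem 2.2 applies in both cases. ∎

**PROOF OF THEOREM 3.1:** Put $D_l=\|y_l-\theta_o\|$ and $e=\|\theta_o-P_{k_i}\theta_o\|$. Let $i$ be large and work on $E_i$. By the proof of Theorem 2.2 and Lemma A.1(iii), $y$ stays in a fixed ball and $D_l\le r_0$ for $l\ge J/2$. For these $l$, (2.1) and B.1 give
$$\begin{aligned}D_{l+1}^2&\le D_l^2-2\gamma\mu D_l^2+2\gamma(Le+\rho_i)D_l+2\gamma^2(L^2D_l^2+\rho_i^2)\\&\le(1-\gamma\mu/2)D_l^2+C\gamma(e+\rho_i)^2 .\end{aligned}\tag{a.2}$$
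Iterating, $D_J^2\le C\exp(-ci^{3/2})+C(e+\rho_i)^2$. Since $\rho_i\ge2^{-i/2}$, this gives $D_J\le C(e+\rho_i)$.

Let $S$ be the set of paths in the ball that satisfy this last bound. Then (a.1) holds again, so almost surely $\|x_{i,i^2}-\theta_o\|\le C(e+\rho_i)$ for all large $i$. Finally,
$$\rho_i\le2\sigma_i\sqrt{ik_i}\le Ci^6k_i^{1/2}N_i^{-\kappa},\qquad N_{i+1}\le CN_i,$$
and $e\le k_i^{-s}$ when $\theta_o\in\Theta_s$. ∎

**PROOF OF THEOREM 3.2:** (i) On $\mathcal P(s,\lambda)$, inequality (a.2) holds on $E_i$ from $l=0$, with $D_0\le1$ and constants common to the class. For large $i$, the path $y$ then stays in the ball of radius 3 and $D_J\le C(k_i^{-s}+\rho_i)$. The right side of (a.1) is $O(i^{-3/2})$ uniformly over the class.

(ii) We construct data that are equally compatible with two separated roots. Throughout, $n$ is large. Put
$$\nu=n^{2\kappa},\qquad k=\lfloor\tfrac14\nu^{1/(2s+1)}\rfloor,\qquad t=(\nu k)^{-1/2},\qquad \Delta=c_1\sqrt{k/(\nu\log n)},$$
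with $c_1>0$ chosen below. Then $\Delta\asymp r_n(\log n)^{-1/2}$.

*Step 1: the mappings.* Identify the span of $e_2,\dots,e_{k+1}$ with $\mathbb R^k$, and let $u$ denote the component of $\theta$ in it. For $\alpha\in\mathbb R^k$ and $\varsigma\in\{-1,1\}$, put
$$g_\alpha(u)=\tfrac12(\Delta-\|u-\alpha\|)_+,\qquad M(\theta)=-\theta+\alpha+\varsigma g_\alpha(u)e_1 .$$
The root is $\theta_o=\alpha+\varsigma(\Delta/2)e_1$. Since $g_\alpha$ is $\frac12$-Lipschitz, B.1 holds with the required constants.

Call $\alpha$ *regular* if $\|\alpha\|^2\le2k/\nu$. For regular $\alpha$ we have $\theta_o\in\Theta_s$, because $\Delta^2/4+(2k)^{2s+1}/\nu\le1$.

*Step 2: the data.* For $j\le n$, let $X_j=\alpha+\zeta_j$. If $\lambda\ge1/2$, the $\zeta_j$ are independent $N(0,k^{-1}I)$. If $\lambda<1/2$, they all equal one $N(0,t^2I)$ vector. In both cases the mean $\bar X$ is sufficient for $\alpha$ and has law $N(\alpha,t^2I)$.

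With $\beta=k/(k+1)$ and an independent standard Gaussian vector $\zeta'$, set
$$\alpha'=\beta\bar X+\beta^{1/2}t\,\zeta' .$$
Let $(\alpha^+,\alpha^-)$ be $(\alpha,\alpha')$ if $\varsigma=1$ and $(\alpha',\alpha)$ otherwise. Define
$$F(u)=g_{\alpha^+}(u)\,1\{\|u-\alpha^+\|<\|u-\alpha^-\|\}-g_{\alpha^-}(u)\,1\{\|u-\alpha^-\|<\|u-\alpha^+\|\},$$
and $Y(u)=F(u)-\varsigma g_\alpha(u)$.

To center $Y$, take an independent $\iota\in\{0,1\}$ with $P(\iota=1)=1/8$. Let $Y^\circ=Y$ if $\iota=0$, and $Y^\circ=-7EY$ if $\iota=1$, where the expectation is for fixed $(\alpha,\varsigma)$. Then $EY^\circ(u)=0$. For $j\le n$, put
$$Z_j=(X_j,\alpha^+,\alpha^-,\iota\varsigma),\qquad U_j(\theta)=\zeta_j+Y^\circ(u)e_1 .$$
Measurements after time $n$ are exact.

The measurement $M(\theta)+U_j(\theta)$ is a fixed Borel function of $(Z_j,\theta)$. Indeed, it equals $-\theta+X_j+F(u)e_1$ when $\iota=0$, and $Z_j$ determines $(\alpha,\varsigma)$ when $\iota=1$.

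*Step 3: Assumption A.3.* Fix a regular $\alpha$, a sign $\varsigma$ and a point $u$. Then
$$D\equiv\alpha'-\alpha=-\frac{\alpha}{k+1}+(\beta^2+\beta)^{1/2}t\,\Gamma,$$
where $\Gamma$ is standard Gaussian, $1\le\beta^2+\beta\le2$ and $\|\alpha\|/(k+1)\le\sqrt2\,t$. Outside an event of probability $2e^{-ck}$ we have $\frac34\sqrt k\le\|\Gamma\|\le2\sqrt k$, and hence
$$\tfrac12\sqrt k\,t\le\|D\|\le4\sqrt k\,t\le\Delta .$$

Assume these bounds. If $\|u-\alpha\|>2\Delta$, then $g_\alpha(u)=g_{\alpha'}(u)=0$, so $Y(u)=0$. If $\|u-\alpha\|\le2\Delta$, then $Y(u)\ne0$ requires $\|u-\alpha'\|\le\|u-\alpha\|$. In that case $u\ne\alpha$ and
$$kt^2/4\le\|D\|^2\le2(u-\alpha,D)\le4\sqrt2\,\Delta t\,(1+|\Gamma_u|),$$
where $\Gamma_u$ is the component of $\Gamma$ along $u-\alpha$, a standard normal variable. This forces $1+|\Gamma_u|\ge\sqrt{\log n}/(16\sqrt2\,c_1)$.

For $c_1$ small, we conclude that $P(Y(u)\ne0)\le n^{-2\lambda-2}$ for all $u$. Since $|Y|\le1$,
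$$\|Y^\circ(u)\|_2\le8n^{-\lambda-1}\le n^{-\lambda}.$$

Let $\mathcal A^j$ be trivial for $j\le0$, generated by $\zeta_1,\dots,\zeta_j$ for $0<j<n$, and generated by all the variables for $j\ge n$. Then $\zeta_j$ satisfies both inequalities of A.3 with constant 1. So does $Y^\circ(u)e_1$: the two left sides are at most $n^{-\lambda}$ for $m<n$, and they vanish for $m\ge n$. Thus each regular $\alpha$ gives a problem in $\mathcal P(s,\lambda)$.

*Step 4: the bound.* Give $\alpha$ the prior $N(0,\nu^{-1}I)$, and let $\varsigma$ be an independent fair sign. The posterior of $\alpha$ given $X=(X_1,\dots,X_n)$ is $N(\beta\bar X,\beta t^2I)$. So, given $X$, the vectors $\alpha$ and $\alpha'$ are independent and identically distributed. It follows that $(X,\alpha^+,\alpha^-)$ is independent of $\varsigma$.

Given $\iota=0$, any estimator therefore has $\varsigma(\tilde\theta,e_1)\le0$ with probability at least $1/2$. Hence $\|\tilde\theta-\theta_o\|\ge\Delta/2$ with overall probability at least $7/16$. The prior probability that $\alpha$ is not regular is at most $e^{-ck}$. So some regular $\alpha$ and some $\varsigma$ give probability at least $1/3$. ∎

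**PROOF OF THEOREM 4.1:** Write $Q_j=P_{k(j+1)}$. By C.1, $a_n/a_j\le e^{b_0}$ for $n\le j\le m(n,1)$. Also $h(1)<\infty$ a.s., since for large $n$ the interval $[n,m(n,1))$ is covered by at most $2/\tau+1$ intervals of the form $[j,m(j,\tau))$.

*Step 1: a frozen parameter.* Fix $R$ and $\tau\in(0,1)$. Choose $n_1$ with $a_{n_1}\le\tau/2$, and let $n_{i+1}=m(n_i,\tau)$. Call $I_i=[n_i,n_{i+1})$ a *cell*, and put $\bar a_i=a_{n_i}$. The steps in a cell sum to a number in $(\tau/2,\tau]$. Hence $|I_i|\asymp1/\bar a_i$ and
$$\sum_i\bar a_i^{\,\delta}\le C\sum_na_n^{1+\delta}<\infty .$$

Since $na_n^{1+\delta}$ is bounded, $k(n_i)=o(\log(1/\bar a_i))$. The ball of radius $R$ in $H_{k(n_i)}$ therefore has an $\eta$-net with at most $(1+2R/\eta)^{k(n_i)}=\bar a_i^{\,-o(1)}$ points. At each point of the net, Lemma 2.1 with the operators $(a_j/\bar a_i)Q_j$ gives
$$P\Big(\Big\|\sum_{j\in I_i}a_jQ_jU_j(\theta)\Big\|>\eta\Big)\le\bar a_i^{\,p\kappa-o(1)} .$$
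As $p\kappa>\delta$, the union bounds are summable. Passing from the net to the ball adds at most $\eta\sum_{I_i}a_jh_j$. Since $\eta$ is arbitrary,
$$\sup_{\theta\in H_{k(n_i)},\,\|\theta\|\le R}\Big\|\sum_{j\in I_i}a_jQ_jU_j(\theta)\Big\|\to0\quad a.s.\tag{a.3}$$
Fix an outcome for which (a.3) and C.2 hold for all integers $R$ and all rational $\tau$.

*Step 2: the errors along the iterates.* Call $[n,m)$ *$R$-admissible* if $m\le m(n,1)$, $\|\hat\theta_j\|\le R$ for $n\le j<m$, and there is no truncation at steps $n,\dots,m-2$. Let $\Delta_n(R)$ be the largest value of $\|\sum_{n\le j<m}a_jQ_jU_j(\hat\theta_j)\|$ over such intervals.

An admissible interval consists of at most $2/\tau$ cells and at most two pieces of cells. On each of its complete cells,
$$\|\hat\theta_j-\hat\theta_{n_i}\|\le C\tau+\sum_{l\in I_i}a_lh_l,$$
with $C$ depending only on $R$. Replace $\hat\theta_j$ by $\hat\theta_{n_i}$ there and use (a.3). This gives
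$$\limsup_n\Delta_n(R)\le2h(\tau)+h(1)\,(C\tau+h(\tau)).$$
Letting $\tau\to0$ shows that $\Delta_n(R)\to0$ for every $R$.

*Step 3: stability and convergence.* Fix $R$ and $\epsilon\in(0,1)$. Choose $\eta$ so that $V\le\epsilon$ within distance $\eta$ of $\theta_o$. With the constants of Lemma A.1, fix $\tau\le\min(\tau_0,1,\epsilon/C)$.

For all large $n$, we have $\Delta_n(R+1)\le\epsilon_0\tau$, $a_n\le\tau/2$ and $k(n)\ge k_*$. Also, for all large $n$, either $B_{T(n)}\ge R+1$ or no truncation occurs from step $n$ on.

Let $\|\hat\theta_n\|\le R$ for such an $n$. Applying Lemma A.1(i) one step at a time shows that every candidate formed before time $m(n,\tau)$ has norm at most $R+1$ and is accepted. The lemma then gives
$$V(\hat\theta_{m(n,\tau)})\le\max\{V(\hat\theta_n)-c\tau,\ 2\epsilon\},\qquad \max_{n\le j\le m(n,\tau)}V(\hat\theta_j)\le V(\hat\theta_n)+\epsilon .\tag{a.4}$$

First choose $R$ so that its ball contains the set $\{V\le2+\sup_{\|\theta\|\le B}V(\theta)\}$. After a sufficiently late truncation the iterate lies in this set. By (a.4) it lies there again at the end of each successive interval, and no further truncation occurs. Thus there are finitely many truncations, and the iterates are bounded.

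Now let $R$ bound the whole sequence. Iterating (a.4) gives $\limsup V(\hat\theta_n)\le3\epsilon$. Let $\epsilon\to0$ and use Lemma A.1(iii). ∎

**PROOF OF THEOREM 4.2:** In the example, an error pushes the iterate in a random direction, and later errors amplify that direction only. A fixed $\theta$ is very unlikely to be affected.

*Step 1: directions.* By C.1, $1/a_{n+1}\le1/a_n+b_0$, so $a_n\ge c_0/n$ for some $c_0>0$. Choose $c>0$ and increasing times $n_j\ge2^j$ with
$$k(n_j)\ge c\log n_j,\qquad k(n_j)\ge2k(n_{j-1})+2,$$
where $k(n_0)\equiv0$. Let $H^j$ be the span of the $e_i$ with $k(n_{j-1})<i\le k(n_j)$. Its dimension $d_j$ satisfies $d_j-1\ge(c/4)\log n_j$. Write $\theta^j$ for the component of $\theta$ in $H^j$.

For $\epsilon\in(0,1/2)$, let $\mathcal V_j$ be a maximal subset of the unit sphere of $H^j$ that is symmetric about 0 and has mutual distances at least $\epsilon$. Balls of radius $2\epsilon$ about its points cover the shell $1-\epsilon\le\|x\|\le1$. Comparing volumes gives $|\mathcal V_j|\ge\frac12(2\epsilon)^{1-d_j}$. Fix $\epsilon$ so small that $|\mathcal V_j|\ge2n_j^{1+4\lambda}$ for all $j$.

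For $v\in\mathcal V_j$ and $x\in H^j$, put
$$\chi_v(x)=\min\Big\{1,\Big(2-\frac4\epsilon\Big\|\frac{x}{\|x\|}-v\Big\|\Big)_+\Big\},\qquad\chi_v(0)=0 .$$
At each $x$, at most one $\chi_v(x)$ is nonzero. It equals 1 when the direction of $x$ is within $\epsilon/4$ of $v$.

*Step 2: the errors.* Let $w_{j,t}$, for $j\ge1$ and $t\in\mathbb Z$, be independent. Each is 0 with probability $1-1/n_j$ and is otherwise uniform on $\mathcal V_j$. Call $v\in\mathcal V_j$ *active* at time $t$ if $w_{j,u}=v$ for some $u\in[t-n_j^2,t-1]$. This has probability
$$\pi_j\le n_j/|\mathcal V_j|\le\tfrac12n_j^{-4\lambda}.$$
With $\Lambda=32/(\epsilon c_0)$, define
$$\phi_{j,v,t}=(\Lambda+1)\frac{1\{v\text{ active at }t\}-\pi_j}{1-\pi_j},\qquad U_t(\theta)=\sum_j\Big[2^{-j}w_{j,t}+\sum_{v\in\mathcal V_j}\phi_{j,v,t}\,\chi_v(\theta^j)\,\theta^j\Big].$$
Let $Z_t$ list all the $w_{j,t}$ and $\phi_{j,v,t}$. This is a stationary process in a countable product of finite sets, which embeds in $\ell^2$.

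We have $|\phi_{j,v,t}|\le\Lambda+1$ and $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. So each block of $U_t$ is Lipschitz with constant $(\Lambda+1)(1+16/\epsilon)$. The blocks are orthogonal, and (i) follows.

Let $\mathcal A^t=\sigma(w_{j,u}:j\ge1,\ u\le t)$. The errors are adapted and have mean zero. For $m\ge1$, $w_{j,t}$ is independent of $\mathcal A^{t-m}$, and so is $\phi_{j,v,t}$ when $m>n_j^2$. Since $E\phi_{j,v,t}^2\le2(\Lambda+1)^2\pi_j$,
$$\|E[U_t(\theta)\mid\mathcal A^{t-m}]\|_2^2\le2(\Lambda+1)^2\sum_{j:\,n_j^2\ge m}\pi_j\|\theta^j\|^2\le(\Lambda+1)^2\|\theta\|^2m^{-2\lambda}.$$
The case $m=0$ follows from (i). This proves (ii).

*Step 3: favorable events.* Put $\Pi_t=\prod_{1\le u<t}(1+\Lambda a_u)$, so that $\Lambda a_t/\Pi_{t+1}=1/\Pi_t-1/\Pi_{t+1}$. For a given $j$, let $r$ be the first time $t\ge1$ with $w_{j,t}\ne0$. Let $A_j$ be the event that
$$n_j\le r<2n_j\qquad\text{and}\qquad\sum_{t>r}\frac{a_t\|w_{j,t}\|}{\Pi_{t+1}}\le\frac\epsilon8\,\frac{a_r}{\Pi_{r+1}} .$$

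The first condition has probability at least $e^{-1}(1-e^{-1})$. Given such an $r$, the sum has mean at most $1/(n_j\Lambda\Pi_{r+1})$, and $a_r\ge c_0/(2n_j)$. By Markov's inequality the second condition then has probability at least $1/2$. The $A_j$ are independent, so almost surely infinitely many of them occur.

*Step 4: divergence.* Suppose that no truncation occurs from some step $n^*$ on. Take a large $j$ for which $A_j$ occurs. Then $n_j>n^*$ and $\hat\theta^j_{n^*}=0$, and this component stays zero up to time $r$. From step $r$ on, $H^j$ lies in the sieve space.

Put $v=w_{j,r}$. We claim that for $r\le t\le r+n_j^2$,
$$\hat\theta^j_{t+1}=2^{-j}\,\Pi_{t+1}\sum_{u=r}^t\frac{a_uw_{j,u}}{\Pi_{u+1}} .\tag{a.5}$$
This is clear for $t=r$. If it holds at $t-1$, then on $A_j$ the vector $\hat\theta^j_t$ is a positive multiple of $v+z$ with $\|z\|\le\epsilon/8$. Hence $\chi_v(\hat\theta_t^j)=1$. Since $v$ is active,
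$$\hat\theta^j_{t+1}=(1+\Lambda a_t)\hat\theta_t^j+2^{-j}a_tw_{j,t},$$
which gives (a.5) at $t$.

Now $1+\Lambda a_u\ge(1+1/u)^3$. At $t=r+n_j^2$, therefore,
$$\|\hat\theta_{t+1}\|\ge\frac{2^{-j}a_r}{2}\Big(\frac{t+1}{r+1}\Big)^3\ge\frac{c_0}{4n_j^2}\Big(\frac{n_j}2\Big)^3=\frac{c_0n_j}{32}.$$
So the iterates are unbounded, which proves the assertion for the untruncated procedure.

For the TRMP, finitely many truncations would make the iterates bounded. Hence there are almost surely infinitely many. If $\hat\theta_n\to0$, the candidates would also tend to 0 and the truncations would stop. This proves (iii).

For Remark 4.3, note that $\sum_j1/n_j<\infty$. So almost surely, at each time, only finitely many $w_{j,t}$ are nonzero. Then $\hat\theta^j_{n^*}=0$ for all large $j$ even without projection, and Step 4 is unchanged. ∎
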